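# Approximating the Diameter in Four and Five Dimensions with an Arbitrarily Small Exponent of $1/\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\delta>0$, we compute a $(1+\varepsilon)$-factor approximation to the diameter of $n$ points deterministically in $O(n\varepsilon^{-\delta})$ time in $\mathbb R^4$ and in $O(n^{4/3}\varepsilon^{-\delta})$ time in $\mathbb R^5$. For integer coordinates bounded by a polynomial in $n$, this gives the exact diameter in $O(n^{1+\delta})$ and $O(n^{4/3+\delta})$ time. The previous exponents, $4/3$ and $3/2$, date from the early 1990s. A smaller exponent of $n$ in $\mathbb R^5$ would break the $n^{4/3}$ bound for Hopcroft's problem with $O(\log n)$-bit coordinates. Our constant factors come from a compactness argument and are not explicit.

**Keywords:** geometric optimization, approximation algorithms, diameter, halfspace emptiness

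## 1 Introduction

This paper asks in which dimensions the following problem can be solved to high precision in almost linear time. Given a set $P$ of $n$ points in $\mathbb R^d$, compute its

**Diameter:** the largest distance between two points of $P$.

Chan [5] calls a $(1+\varepsilon)$-approximation algorithm a *linear-time approximation scheme (LTAS) of order $c$* if it runs in $O(n\varepsilon^{-c})$ time, up to factors polylogarithmic in $1/\varepsilon$. He raised the question of the best possible order, and identified $d=4$ as the first dimension with no known near-linear exact algorithm. The two issues are related: a scheme of arbitrarily small order solves the problem exactly, in almost linear time, on polynomially bounded integers.

Throughout, $\delta>0$ is an arbitrarily small constant, on which constant factors may depend. We use the real RAM with the floor function. On integers bounded by $U$, arithmetic on $O(\log(nU))$-bit numbers suffices.

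**Known Exact Algorithms.** In three dimensions, $O(n\log n)$ time was achieved by Clarkson and Shor [9] with randomization and by Ramos [15] without it. For $d\ge4$, the best exponent of $n$ has been $2-2/(\lceil d/2\rceil+1)$, due to Agarwal, Matoušek, and Suri [2]. This is $4/3$ for $d=4$ and $3/2$ for $d=5$. A recent preprint [17] gives near-linear time for another problem long stuck at exponent $4/3$, the Euclidean minimum spanning tree in $\mathbb R^3$. We do not use that result.

**Known Approximation Algorithms.** Chan [5] obtained order $1/2$ for $d=4$ and $4/5$ for $d=5$. Arya, da Fonseca, and Mount [3] later achieved $O(n\log(1/\varepsilon)+\varepsilon^{-(d-1)/2-\delta})$ time; see also [6]. Taking the better of their algorithm and the exact one gives orders $3/8+\delta$ and $2/3+\delta$.

**New Algorithms.** We obtain the following deterministic results.

1. In $\mathbb R^4$, the diameter has an LTAS of order $\delta$. The infimum of the achievable orders is therefore zero.
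2. In $\mathbb R^5$, a $(1+\varepsilon)$-approximation takes $O(n^{4/3}\varepsilon^{-\delta})$ time.
3. For integer coordinates in $[0,U]$, the exact diameter takes $O(nU^\delta)$ time in $\mathbb R^4$ and $O(n^{4/3}U^\delta)$ time in $\mathbb R^5$.
4. Given $n$ points and $n$ halfspaces in $\mathbb R^4$, described by integers in $[-U,U]$, we can decide whether some halfspace contains some point in $O(n^{1+\delta}U^\delta)$ time.

Appendix A reduces Hopcroft's point–line incidence problem to the diameter in $\mathbb R^5$. Suppose that Hopcroft's problem needs $n^{4/3-o(1)}$ time on $O(\log n)$-bit inputs. Then our five-dimensional exponent is optimal, and four is the last dimension with schemes of arbitrarily small order. We do not improve the exact bounds for arbitrary real coordinates.

| | LTAS order, [5] | LTAS order, [2]+[3] | LTAS order, new | exact, previous | exact, new |
|---|---|---|---|---|---|
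| $d=4$ | $1/2$ | $3/8$ | $0$ | $4/3$ | $1$ |
| $d=5$ | $4/5$ | $2/3$ | $1/2$ | $3/2$ | $4/3$ |

Table 1: Orders of LTASs and exponents of $n$ for exact algorithms, all up to an additive $\delta$. The last column assumes polynomially bounded integer coordinates.

**Techniques.** The algorithm is elementary. It rescales the input, lays down a *grid* of constant size, *covers* the pairs of cells that may contain the answer by smaller subproblems, and recurses. The rescaling is in the spirit of Barequet and Har-Peled [4], and refining pairs of cells appears in Har-Peled's heuristic [12].

The work lies in proving that a cheap cover always exists. If it does not, duality and a limit give a random diametral pair in which neither endpoint reveals much about the other. This step imitates the duality proof of Frostman's lemma [14].

We then consider the space spanned by the partners of a typical point. If this space is small, convexity forces the two endpoints to share information. If it is large, the points lie locally near a curve (for $d=4$) or a surface (for $d=5$), and partitioning along it reveals too much. The second argument uses a nearly extremal partition, as in entropy proofs of the regularity lemma [16].

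## 2 Diameter

Fix $d\in\{4,5\}$ and a rational $\delta\in(0,1/4)$. Put
$$m=d-3,\qquad b=\frac m{m+1}+\delta,\qquad g(u,v)=u^{1+\delta}+(uv)^b.$$
For $A,B\subset\mathbb R^D$, let $\sigma(A,B)=\sup\{|x\cdot y|:x\in A,\ y\in B\}$. Finite sets may have repeated points. We will solve the following problem.

**Decision problem:** given finite $A,B$ with $\sigma(A,B)=O(1)$, either report a pair with $x\cdot y\le\varepsilon$ or correctly assert that all pairs have $x\cdot y>0$.

**Lifting.** To compare the squared diameter with a number $t>0$, map each $p,q\in P$ to
$$x_p=(1,\ p,\ \|p\|^2),\qquad y_q=(t-\|q\|^2,\ 2q,\ -1).$$
Then $x_p\cdot y_q=t-\|p-q\|^2$.

We need a property of these vectors that survives linear maps and limits. Call $(A,B)$ *spherical* if there are nonzero symmetric matrices $F,G$, each with at most one positive eigenvalue, such that for all $x,x'\in A$ and $y,y'\in B$,
$$x\cdot Fx=y\cdot Gy=0,\qquad x\cdot Fx'\ge0,\qquad y\cdot Gy'\ge0,\qquad Fx\cdot Gy\le0.\tag{1}$$
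The lifted sets are spherical. Number the coordinates from $0$ to $d+1$ and take
$$x\cdot Fx=2x_0x_{d+1}-2\sum_{i=1}^dx_i^2,\qquad y\cdot Gy=2(y_0+ty_{d+1})y_{d+1}-\frac12\sum_{i=1}^dy_i^2.$$
Direct calculation gives
$$x_p\cdot Fx_q=y_p\cdot Gy_q=\|p-q\|^2,\qquad Fx_p\cdot Gy_q=-t-\|p-q\|^2.$$

Being spherical is preserved by taking subsets, exchanging the two sides, and multiplying individual vectors by positive numbers. It is also preserved by $(x,y)\mapsto(Mx,M^{-T}y)$ for invertible $M$: use $M^{-T}FM^{-1}$ and $MGM^T$.

Call $(A,B)$ *admissible* if either $D=d+1$, or $D=d+2$ and the pair is spherical. In particular, $D\le7$.

**Normalization.** A *greedy basis* of a compact set is a sequence $u_1,u_2,\ldots$ of its points in which $u_i$ maximizes the distance $h_i>0$ to the span of its predecessors. In the associated Gram–Schmidt frame, the $i$-th coordinate of every point of the set is at most $h_i$ in absolute value. Back substitution gives the following fact.

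$(*)$ If a vector in the span of $u_1,\ldots,u_j$ has $i$-th coordinate at most $h_i$ in absolute value for every $i$, then its coefficients in this basis are at most $2^j$ in absolute value.

Compute a greedy basis of $A$, and define the *scale* of $(A,B)$ as
$$s=2^7\max\{|u_i\cdot y|:\ i\ge1,\ y\in B\}.$$
If $s>0$, replace each $x$ by $2^{-7}$ times its coefficient vector, and each $y$ by $(2^7u_i\cdot y/s)_i$. This takes linear time, divides all inner products by $s$, and moves both sets into $[-1,1]^D$. Hence
$$\sigma(A,B)/7\ \le\ s\ \le\ 2^7\sigma(A,B).\tag{2}$$
If the basis has $d+2$ elements, the map is invertible. Otherwise, we regard the new sets as lying in $\mathbb R^{d+1}$. Either way, admissibility is preserved.

**Covering.** Let $A,B\subset[-1,1]^D$. Divide each set by a grid of side $1/N$, and choose one of its points as a *representative* in each nonempty cell. A pair of cells, one from each side, is *critical* if its representatives have inner product at most $2D/N$. Every pair with $x\cdot y\le0$ lies in a critical pair of cells.

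A *block* is a product $A'\times B'$, where $A'$ consists of the points of $A$ in some collection of cells, and similarly for $B'$. A *fractional cover* gives each block a weight $\lambda\in[0,1]$ so that every critical pair lies in blocks of total weight at least 1.

**Lemma 2.1** *For every $\eta>0$ there is an $N$ with the following property. If $(A,B)$ is an admissible pair of finite nonempty subsets of $[-1,1]^D$, and all pairs of representatives have nonnegative inner products, then some fractional cover satisfies*
$$\sum_{A'\times B'}\lambda\;g\!\left(\frac{|A'|}{|A|},\frac{|B'|}{|B|}\right)\sigma(A',B')^\delta\ \le\ \eta.$$

Sections 3 and 4 prove this lemma. We first apply it, with $\eta=2^{-9}$, to reduce the potential
$$\Phi(A,B)=\left(|A|^{1+\delta}+|B|^{1+\delta}+(|A||B|)^b\right)s^\delta.$$

**Algorithm 1 (Normalization + Grid + LP).** Name the sides so that $|A|\ge|B|$, and proceed as follows.

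1. If $|A||B|$ is below a suitable constant, examine all pairs and stop.
2. If $7s\le\varepsilon$, report any pair and stop.
3. Normalize and build the grid. If two representatives have a negative inner product, report them and stop.
4. Find a fractional cover minimizing $\sum\lambda\,\Phi(A',B')$, and output its blocks as subproblems.

There are $O(1)$ blocks, so the last step is a linear program of constant size, and the whole algorithm takes $O(|A|+|B|)$ time. We claim that
$$\sum\lambda\,\Phi(A',B')\ \le\ \Phi(A,B)/2.\tag{3}$$
Consider the cover from Lemma 2.1. By (2), the terms $|A'|^{1+\delta}$ and $(|A'||B'|)^b$ contribute at most $2^7\eta\,\Phi(A,B)=\Phi(A,B)/4$. The terms $|B'|^{1+\delta}$ contribute $O((|A||B|)^{(1+\delta)/2}s^\delta)$. Since $b>(1+\delta)/2$, this is also at most $\Phi(A,B)/4$ when the constant in step 1 is large enough.

**Algorithm 2 (Algorithm 1 + Set Cover).** To remove the weights, apply Algorithm 1 recursively for $\ell$ levels, where $\ell$ is a constant. Halt if a pair is ever reported. Otherwise, weight each subproblem at level $\ell$ by the product of the weights above it. Every pair with $x\cdot y\le0$ is covered with weight at least 1. By (3), the weighted sum of the potentials is at most $2^{-\ell}\Phi(A,B)$.

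Say that two points on the same side have the same *type* if they belong to the same subproblems at level $\ell$. Normalizations are linear, so the type of a point is determined by its position relative to $2^{O(\ell)}$ hyperplanes. There are thus $2^{O(\ell)}$ types.

Apply the greedy set cover algorithm to the pairs of types that are covered with weight at least 1, using potentials as costs. For $k$ elements, its cost is at most $1+\ln k$ times that of any fractional cover [8]. The selected subproblems therefore have total potential $O(\ell2^{-\ell})\Phi(A,B)$, which is at most $\Phi(A,B)/2$ for a large enough $\ell$. Recurse on them.

A call that gets past step 2 has $s>\varepsilon/7$, so its own work is $O(|A|+|B|)=O(\varepsilon^{-\delta}\Phi(A,B))$. Other calls can be charged to their parents. The potentials decrease geometrically, which proves the following.

**Theorem 2.2** *The decision problem for an admissible pair of $n$-point sets can be solved in $O(n^{2b}\varepsilon^{-\delta})$ time.* □

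**Corollary 2.3** *For every fixed $\delta>0$, a pair whose distance is within a factor $1+\varepsilon$ of the diameter can be found in $O(n\varepsilon^{-\delta})$ time in $\mathbb R^4$ and in $O(n^{4/3}\varepsilon^{-\delta})$ time in $\mathbb R^5$.*

**Proof:** Using the farthest distance from one point, scale $P$ to have diameter $\Theta(1)$. Round to a grid of side $\varepsilon$, and remove duplicates by radix sort in $O(n+\varepsilon^{-\delta})$ time. This leaves $n'=O(\min\{n,\varepsilon^{-d}\})$ points.

Search for $t$ by bisection over the positive multiples of $\varepsilon$. After $O(\log(1/\varepsilon))$ calls to Theorem 2.2, we have a report at some $t$ and an assertion at $t+\varepsilon$. The squared distance of the reported pair is then within $2\varepsilon$ of the maximum.

Finally, $(n')^{2b}=O(n^{2m/(m+1)}\varepsilon^{-2d\delta})$. Adjust $\varepsilon$ and $\delta$ by constant factors. □

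For integer coordinates in $[0,U]$, the choice $\varepsilon=1/(4dU^2)$ gives the exact diameter. For halfspaces in $\mathbb R^4$, apply Theorem 2.2 in homogeneous coordinates, with $D=5$, inner products divided by $U^2$, and $\varepsilon=1/(2U^2)$. The order for $d=5$ in Table 1 follows by combining Corollary 2.3 with [3], since $\min\{n^{4/3},\varepsilon^{-2}\}\le n\varepsilon^{-1/2}$.

> **Remark:** The algorithms need ratios of potentials only up to a small additive constant, so the fractional powers can be handled by $O(1)$ comparisons of integer powers. Each subproblem can be normalized directly from its original coordinates, so the lengths of numbers do not grow with the depth of recursion.

## 3 From Grids to Distributions

We begin the proof of Lemma 2.1 by passing to a limit. Let $\pi$ be the distribution of a bounded random pair $(x,y)\in\mathbb R^D\times\mathbb R^D$, and let $X,Y$ be the supports of $x,y$. Call $\pi$ an *obstruction* if

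- $x\cdot y=0$ almost surely, and all inner products on $X\times Y$ are nonnegative;
- $(X,Y)$ is admissible;
- for some constant $C$ and measures $\mu,\nu$ of mass at most 1, all Borel sets $A\subseteq X$, $B\subseteq Y$ satisfy
$$\pi(A\times B)\ \le\ C\,g(\mu(A),\nu(B))\,\sigma(A,B)^\delta.\tag{4}$$

**Lemma 3.1** *If Lemma 2.1 is false, then an obstruction exists.*

**Proof:** For some $\eta$, there is a counterexample for every $N$. By LP duality, we can put masses totalling more than $\eta$ on its critical pairs so that no block receives more than its cost $g\sigma^\delta$. Place these masses at the representatives and normalize them to a probability measure $\pi_N$. Let $\mu_N,\nu_N$ be uniform on the two point sets.

Along a subsequence, $D$ is constant and the three measures converge weakly to $\pi,\mu,\nu$. If $D=d+2$, scale the matrices $F,G$ to norm 1 and make them converge too. The conditions (1), the eigenvalue conditions, and nonnegativity are all closed. Also, $0\le x\cdot y\le2D/N$ under $\pi_N$. The first two requirements follow.

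For (4), suppose first that $A,B$ are compact, and write $A_\rho,B_\rho$ for their closed $\rho$-neighborhoods. For large $N$, the cells with representatives in $A_\rho$ and $B_\rho$ form a block inside $A_{2\rho}\times B_{2\rho}$. Thus
$$\pi_N(A_\rho\times B_\rho)\le\eta^{-1}g(\mu_N(A_{2\rho}),\nu_N(B_{2\rho}))\,\sigma(A_{2\rho},B_{2\rho})^\delta.$$
Let $N\to\infty$ and then $\rho\to0$. Inner regularity extends the result to Borel sets. □

Conditioning an obstruction on an event of positive probability gives another obstruction. Also, by (4), a product $A\times B$ with $\sigma(A,B)=0$ has probability zero. In particular, $x$ and $y$ have no atoms.

For a finite Borel partition of $X$, we write $Q$ both for the partition and for the random cell containing $x$. We write $\sigma(Q,y)$ for $\sigma(Q,\{y\})$, and $H$ for Shannon entropy. Logarithms are to base 2. Put
$$\beta=2-1/b,\qquad\text{so that}\qquad 1-1/m<\beta<1.$$

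**Lemma 3.2** *For every obstruction there is a constant $C'$ such that all finite partitions satisfy*
$$H(Q\mid y)\ \ge\ \beta H(Q)-C',\qquad \delta\,\mathbb E\log\frac1{\sigma(Q,y)}\ \le\ H(Q)+C'.$$

**Proof:** Let $p_Q$ be the probability of a cell, and let $M>1$.

For the second inequality, apply (4) to the products $Q\times\{y:\sigma(Q,y)^\delta\le p_Q/M\}$ and sum over the cells. This shows that $p_Q/\sigma(Q,y)^\delta\ge M$ with probability $O(1/M)$. The expected logarithm of this ratio is therefore bounded above.

For the first inequality, replace $\nu$ by its average with the law of $y$; this only changes $C$. The law of $y$ now has a density $f$ with respect to $\nu$. Let $c=\delta/4$. Except with probability $2M^{-c}$, we have both $\mu(Q)\le M^cp_Q$ and $f(y)\ge M^{-c}$. For a cell satisfying the former condition, define
$$B_Q=\{y:\ f(y)\ge M^{-c},\ \ \pi(Q\mid y)\ge Mp_Q^\beta\}.$$
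Markov's inequality gives $\nu(B_Q)\le M^{c-1}p_Q^{1-\beta}$. Moreover, $B_Q$ is empty unless $p_Q\le1/M$. Since $(2-\beta)b=1$, (4) yields
$$\pi(Q\times B_Q)=O\!\left(M^{2c-\delta}+M^{(2c-1)b}\right)p_Q.$$
Summing over the cells, we see that $\pi(Q\mid y)/p_Q^\beta\ge M$ with probability $O(M^{-c})$. The expected logarithm of this ratio, which equals $\beta H(Q)-H(Q\mid y)$, is again bounded above. □

**Corollary 3.3** *Suppose that, on an event of positive probability, a random subspace is a Borel function of $x$ and also a Borel function of $y$. Then it has an atom on that event.*

**Proof:** Otherwise, condition on the event and divide the values of the subspace into $M$ sets of equal probability. The resulting partition of $X$ has $H(Q)=\log M$ and $H(Q\mid y)=0$. For large $M$, this contradicts Lemma 3.2. □

## 4 Ruling Out an Obstruction

Assume that an obstruction exists. We simplify it in three steps.

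First, suppose that $D=d+2$ and that $x$ or $y$ lies in a fixed hyperplane through the origin with positive probability. Condition on this event and project the other vector onto the hyperplane. The result is an obstruction with $D=d+1$. So we may assume:
$$\text{if }D=d+2,\text{ every proper subspace has probability zero for both }x\text{ and }y.\tag{5}$$

Second, restrict $x$ to a small neighborhood of a nonzero point of $X$, and rescale it to lie in a fixed affine hyperplane $Z$ missing the origin. Inner products change by bounded positive factors, so we still have an obstruction.

Third, let $r$ be the least integer for which there is a Borel family of $r$-dimensional subspaces $S_x$ with $\Pr[y\in S_x]>0$. Condition on this event. For almost every $x$,
$$\text{given }x,\text{ the vector }y\text{ lies in }S_x\text{, and every proper subspace of }S_x\text{ has probability zero.}\tag{6}$$
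Indeed, if this failed, measurable selection [13, Theorem 18.1] would give a family of smaller dimension. Note that $r\ge1$, and that (6) implies $x\perp S_x$.

**Small Case (Convexity).** We first show that $S_x$ cannot be too small. The last inequality in (1) enters here. It encodes a familiar fact: if three diametral partners of $p$ lie on a great circle around $p$, then the middle one has no other partner.

**Lemma 4.1** *We have $r\ge3$. If $r=3$ and $D=d+2$, then $Fx\notin S_x$ almost surely.*

**Proof:** Call $(x,y)$ *full* if every point of $X$ orthogonal to $y$ is orthogonal to all of $S_x$. We claim that full pairs have probability zero. For such a pair,
$$J=\operatorname{span}(X\cap y^\perp)=\operatorname{span}(X\cap S_x^\perp)$$
is a function of either endpoint. If full pairs had positive probability, $J$ would have an atom $J_0$ by Corollary 3.3. Since $x\in J$ and $y\perp J$, the product $J_0\times J_0^\perp$ would then have positive probability, contrary to (4).

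Given $x$, draw $y_1,y_2,y_3$ independently from the conditional law of $y$. In each case below, one of the pairs $(x,y_i)$ is almost surely full, which contradicts the claim.

*Case 1: $r=1$.* Every pair is full.

*Case 2: $r=2$.* By (6), the $y_i$ are pairwise linearly independent, so $\sum c_iy_i=0$ with all $c_i\neq0$. Two coefficients, say $c_2$ and $c_3$, have the same sign. By nonnegativity, a point of $X$ orthogonal to $y_1$ is also orthogonal to $y_2$ and $y_3$.

*Case 3: $r=3$, $D=d+2$, and $Fx\in S_x$.* By (5), $X$ spans $\mathbb R^D$, and $Fx$ and $Gy$ are almost surely nonzero.

We first show that the form $G$ almost surely does not vanish on $S_x$. If it vanishes there, then $G(S_x)$ has dimension at most 1, because $G$ has at most one positive eigenvalue. The line spanned by $Gy$ is then a function of $x$ as well as of $y$. If this happened with positive probability, the line would have an atom by Corollary 3.3, and (5) would force $G$ to have rank 1. But then $y\cdot Gy=0$ would imply $Gy=0$.

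It now follows from (6) and (1) that $y_1,y_2,y_3$ form a basis of $S_x$ with $y_i\cdot Gy_j>0$ for $i\ne j$. Rescale them by positive factors so that these three products equal 1, and write $Fx=\sum c_iy_i$. The inequalities $Fx\cdot Gy_i\le0$ say that any two of the $c_i$ have a nonpositive sum.

Recall that $v\cdot Fx\ge0$ for all $v\in X$. If no $c_i$ were positive, $Fx$ would be orthogonal to $X$ and hence zero. So we may assume $c_1>0$, and then $c_2,c_3<0$. For any $v\in X$ orthogonal to $y_1$,
$$0\ \le\ v\cdot Fx\ =\ c_2\,v\cdot y_2+c_3\,v\cdot y_3.$$
This forces $v\cdot y_2=v\cdot y_3=0$, so $(x,y_1)$ is full. □

**Large Case (Curves and Surfaces).** Let $Z_0$ be the linear hyperplane parallel to $Z$, and let $T_x=S_x^\perp\cap Z_0$. We have $S_x^\perp=T_x\oplus\mathbb Rx$, so $\dim T_x=D-r-1$. Since $x\cdot Fx=0$, Lemma 4.1 leaves two possibilities:

- $\dim T_x\le m$;
- $\dim T_x=m+1$, $D=d+2$, and $Fx$ is almost surely not orthogonal to $T_x$.

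We show that $X$ behaves like an $m$-dimensional set in both. Define a *patch* to be a subset of $\mathbb R^D$ that an affine map sends homeomorphically onto an open subset of $\mathbb R^m$, in such a way that its intersections with halfspaces become semialgebraic sets of bounded complexity.

**Lemma 4.2** *After conditioning on an event that depends only on $x$, there are a constant $c>0$ and a compact set $W$ of unit vectors with the following properties.*

*(a) For almost every $x$, no vector of $W$ is orthogonal to $S_x$.*

*(b) For every nonempty $Q\subseteq X$, there are $\omega\ge0$, $w\in W$, and a patch $\Gamma$ such that $Q$ lies within distance $\omega$ of $\Gamma$, and $\sigma(Q,y)\ge c\,\omega\,|w\cdot y|$ for all $y$.*

**Proof:** Choose $(x_0,T)$ in the support of $(x,T_x)$. Under the second possibility, choose it with $Fx_0$ not orthogonal to $T$. For a small $\rho>0$, let $W$ consist of the unit vectors of $Z_0$ at distance at least $\rho$ from $T$. Condition on $x$ being sufficiently close to $x_0$, and on all unit vectors of $T_x$ being within $\rho/2$ of $T$. Then (a) holds.

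Given $Q$, pick $v_0\in Q$ and a greedy basis of the closure of $Q-v_0$. Let $L_j$ be the span of its first $j$ vectors. If the basis ends early, extend the $L_j$ arbitrarily within $Z_0$ and set the remaining $h_j$ to zero. Then $Q$ lies within $h_j$ of $v_0+L_{j-1}$. By $(*)$, every unit vector $w\in L_j$ satisfies
$$h_j\,|w\cdot y|=O(\sigma(Q,y)).\tag{7}$$

*Case 1: $L_{m+1}$ contains some $w\in W$.* This always happens if $\dim T\le m$. Take $\Gamma=v_0+L_m$ and $\omega=h_{m+1}$, and apply (7).

*Case 2: $L_{m+1}$ misses $W$.* Then $L_{m+1}$ and $T$ have the same dimension and are $\rho$-close. If $\rho$ is small enough, $L_{m+1}$ contains a unit vector $e$ with $e\cdot Fv\ge\gamma$ for all $v$ in a neighborhood of $x_0$. Here $\gamma>0$ and the neighborhood do not depend on $Q$. Let
$$\Gamma=\{v\in v_0+L_{m+1}:\ v\cdot Fv=0,\ \ e\cdot Fv>0\}.$$
A quadratic polynomial has at most one root with positive derivative, so projection along $e$ is injective on $\Gamma$. By the implicit function theorem, $\Gamma$ is a patch.

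Each point of $Q$ satisfies $x\cdot Fx=0$. It is therefore within $h_{m+2}$ of a point $v\in v_0+L_{m+1}$ with $|v\cdot Fv|=O(h_{m+2})$. Since $h_{m+2}$ is at most the diameter of $X$, which is small, moving $v$ along $e$ by $O(h_{m+2}/\gamma)$ brings it to $\Gamma$. Take $\omega$ to be a constant multiple of $h_{m+2}$, take a unit vector $w\in L_{m+2}$ orthogonal to $T$, and apply (7). □

**Large Case (Partitioning).** We use the following consequence of the polynomial partitioning theorem of Guth and Katz [11]; see Agarwal, Matoušek, and Sharir [1] for the crossing bound. A set *splits* a class if it contains some but not all of its points.

**Lemma 4.3** *Any $M\ge K$ generic points in $\mathbb R^k$, for fixed $k$, can be partitioned into $O(K)$ classes of size at most $M/K$ so that every semialgebraic set of bounded complexity splits $O(K^{1-1/k})$ classes.*

(Genericity leaves only $O(K)$ points on the zero set of the partitioning polynomial, and these form singleton classes.)

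**Proof of Lemma 2.1:** By Lemma 3.1, it suffices to derive a contradiction from the obstruction above. Define $\kappa>0$ by $\beta=1-1/m+2\kappa$. We use three parameters, chosen in this order: a large $K$, a much larger $K'$, and a small $\theta>0$. Implicit constants do not depend on them.

*Step 1: a nearly extremal partition.* By (6), Lemma 4.2(a), and the compactness of $W$, the quantity $\sup_{w\in W}\Pr[\,|w\cdot y|<\theta\mid x\,]$ tends to zero with $\theta$ for almost every $x$. For small $\theta$, we therefore have
$$\mathbb E\sup_{w\in W}\Pr[\,|w\cdot y|<\theta\mid x\,]\ \le\ \kappa/16.\tag{8}$$

Divide $Y$ into finitely many sets of diameter at most $\theta^2$, and let $V$ be the one containing $y$. Choose a finite partition $Q_0$ of $X$ such that, within each cell, the conditional distribution of $V$ given $x$ varies by at most $\kappa/16$ in $\ell_1$ distance.

By Lemma 3.2, the quantity
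$$(\beta-\kappa)H(Q)-H(Q\mid y)+\kappa\delta\,\mathbb E\log\frac1{\sigma(Q,y)}$$
is bounded above. Among the finite refinements of $Q_0$, fix a $Q$ that comes within 1 of the supremum. Every finite refinement $R$ of $Q$ then satisfies
$$(\beta-\kappa)H(R\mid Q)-H(R\mid Q,y)+\kappa\delta\,\mathbb E\log\frac{\sigma(Q,y)}{\sigma(R,y)}\ \le\ 1.$$
The expectation is nonnegative, and $H(R\mid Q,y)\le H(R\mid Q)$. Hence
$$H(R\mid Q,y)\ \ge\ (1-1/m+\kappa)H(R\mid Q)-1,\tag{9}$$
$$\kappa\delta\,\mathbb E\log\frac{\sigma(Q,y)}{\sigma(R,y)}\ \le\ H(R\mid Q)+1.\tag{10}$$

For each cell, take $\omega,w,\Gamma$ from Lemma 4.2. Since $\sigma(Q,y)>0$ almost surely, there is a $\zeta>0$ with $\Pr[\sigma(Q,y)<\zeta]\le\kappa/16$. Put $\tau=\theta^2(\omega+\zeta)$, a number depending on the cell. By (8) and Lemma 4.2(b), except with probability $\kappa/8$,
$$\tau=O(\theta)\,\sigma(Q,y).\tag{11}$$

*Step 2: two refinements.* Since $x$ has no atoms, we can cut each cell, up to a null set, into at least $K'$ very small pieces whose probabilities differ by at most a factor of 2. Attach to each piece a generic point $v^*\in\Gamma$ and a generic point $v^\circ\in\mathbb R^D$. If the pieces are small enough, we can do this so that, for every $v$ in the piece and every $y\in Y$,
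$$\|v-v^*\|\le\omega+\zeta,\qquad |(v-v^\circ)\cdot y|\le\tau.$$

Within each cell, apply Lemma 4.3 with parameter $K$ to the points $v^*$, viewed in $\mathbb R^m$. Merging the pieces in each class gives a refinement $R$. Similarly, apply it with parameter $K'$ to the points $v^\circ$, to get a refinement $R'$. Given $Q$, each class of $R$ has probability at most $2/K$, and each class of $R'$ has probability at most $2/K'$.

*Step 3: comparing $y$ with a representative.* Fix a cell $Q$. The *pattern* of $y$ is the set of classes $R\subseteq Q$ with $\pi(R\mid y)>0$. After discarding a null set of vectors $y$, each class in the pattern contains a point orthogonal to $y$. There are $2^{O(K)}$ patterns.

For each combination of $V$ and pattern that occurs, fix one vector having that combination. Let $y'$ be the vector so assigned to $y$. Then $\|y-y'\|\le\theta^2$, so
$$|(v-v^*)\cdot(y-y')|\le\tau\qquad(v\in Q).$$

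Call a class $R$ *good* for $y$ if neither of the halfspaces $\{v:v\cdot(y-y')\le\tau\}$ and $\{v:v\cdot(y-y')\ge-\tau\}$ splits its points $v^*$. Given $Q$ and $y$, only $O(K^{1-1/m})$ classes are not good. Let $p$ be the probability that the class of $x$ is good for $y$. Then
$$H(R\mid Q,y)\ \le\ (1-1/m)\log K+p\log K+O(1).$$
Since $H(R\mid Q)\ge\log(K/2)$, (9) gives $p\ge\kappa/2$ for large $K$.

Suppose that the class $R$ of $x$ is good. We have $x\cdot(y-y')=-x\cdot y'\le0$, so $x^*$ lies in the first halfspace. Almost surely $R$ belongs to the common pattern of $y$ and $y'$, so it also contains a point $u$ orthogonal to $y'$. We have $u\cdot(y-y')\ge0$, so $u^*$ lies in the second halfspace. All the points $v^*$ of $R$ therefore lie in both halfspaces, and
$$|v\cdot(y-y')|\le2\tau\qquad(v\in R).\tag{12}$$
In particular, $x\cdot y'\le2\tau$.

*Step 4: a drop in scale.* Fix $Q$ and $V$, and consider the $2^{O(K)}$ halfspaces $\{v:v\cdot y'\le3\tau\}$, one for each pattern. The classes $R'$ whose points $v^\circ$ are split by any of them have total probability $2^{O(K)}(K')^{-1/D}$ given $Q$. This is at most $\kappa/16$ for large $K'$.

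By the choice of $Q_0$, the joint law of $x$ and $V$ given $Q$ is within $\kappa/16$ of a product law with the same $x$-marginal. So the class $R'$ of $x$ is among these split classes with probability at most $\kappa/8$.

Consequently, with probability at least $\kappa/2-\kappa/8-\kappa/8=\kappa/4$, the class $R$ is good, the class $R'$ is not split, and (11) holds. On this event, $x^\circ\cdot y'\le3\tau$, so the same inequality holds for every point $v^\circ$ of $R'$. Thus $v\cdot y'\le4\tau$ throughout $R'$. Together with (12), this gives
$$\sigma(R\cap R',y)\ \le\ 6\tau\ =\ O(\theta)\,\sigma(Q,y).$$

Apply (10) to the common refinement of $R$ and $R'$. The logarithm in (10) is never negative, so
$$\frac{\kappa^2\delta}4\left(\log\frac1\theta-O(1)\right)\ \le\ \log(KK')+O(1).$$
Since $K$ and $K'$ were fixed before $\theta$, this is false for small $\theta$. □

> **Remark:** The proof gives no bound on $N$ in terms of $\delta$. It would be interesting to obtain $O(n\log^{O(1)}(1/\varepsilon))$ time in $\mathbb R^4$, or an almost linear exact algorithm for real coordinates. The dependence on precision enters through the factor $\sigma^\delta$ in (4), which we used both in Lemma 4.1 and in Step 4.

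## A A Reduction from Hopcroft's Problem

Hopcroft's problem asks whether any of $n$ points in the plane lies on any of $n$ lines. It can be solved in $O(n^{4/3})$ time [7]. Erickson [10] related it to halfspace and diameter problems by squaring the equation of a line. We use the same device to reach the diameter in $\mathbb R^5$.

**Lemma A.1** *Hopcroft's problem, on rational data with numerators and denominators at most $U$ in absolute value, reduces in linear time to approximating the diameter in $\mathbb R^5$ with $\varepsilon=U^{-O(1)}$.*

**Proof:** A shear with $O(\log U)$-bit coefficients removes vertical lines. For a point $(a_1,a_2)$ and a line with slope $c_1$ and intercept $c_2$, put
$$u=(a_1^2,\ a_1,\ a_1a_2,\ a_2),\qquad v=(c_1^2,\ 2c_1c_2,\ -2c_1,\ -2c_2).$$
Their squared vertical distance is $z=a_2^2+c_2^2+u\cdot v$. It is either zero or at least a fixed number $z_0=U^{-O(1)}$.

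Let $h=\|u\|^2/2+a_2^2$ and $h'=\|v\|^2/2+c_2^2$. Map the point and the line to
$$p=(\lambda u,\ \tfrac12-\lambda^2h),\qquad q=(\lambda v,\ -\tfrac12+\lambda^2h').$$
Then
$$\|p-q\|^2=1-2\lambda^2z+\lambda^4(h+h')^2.$$
Choose $\lambda=U^{-O(1)}$ so small that $\lambda^2(h+h')^2\le z_0$ always holds, and any two images of the same kind are within distance $1/2$. The squared diameter is at least 1 if there is an incidence, and at most $1-\lambda^2z_0$ otherwise. □

**Corollary A.2** *Let $1\le c<4/3$. If the diameter in $\mathbb R^5$ can be approximated in $O(n^c\varepsilon^{-\delta})$ time for every $\delta>0$, then Hopcroft's problem with $O(\log n)$-bit rational data can be solved in $O(n^{c+\delta})$ time for every $\delta>0$.* □
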